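\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tF}{\mathsf F}
\newcommand{\tI}{\mathsf I}
\newcommand{\tK}{\mathsf K}
\newcommand{\tC}{\mathsf C}

\begin{document}
\title{An equal-area rule for congestion on lattices\\ with long routes and large queueing capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the congestion transition of the traffic model of De Martino, Dall'Asta, Bianconi and Marsili on the lattice $\Z^d$, $d\ge2$. Particles are created at rate $p$, absorbed with probability $\mu$ per hop, and refused with probability $\eta\in(0,1)$ by queues of length at least $n^*$. Mean-field theory predicts hysteresis throughout $(1-\eta)\mu<p<\mu$. We prove that, when first $n^*\to\infty$ and then $\mu\to0$, the critical rate satisfies
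\[
p_c/\mu\longrightarrow 1-(\sqrt2-1)\eta ,
\]
a value given by an equal-area rule. We also describe the free-flow phase when $p/\mu$ is fixed strictly between $1-\eta$ and this value, $\mu$ is small, and $n^*$ is large enough given $\mu$. The infinite lattice then remains uncongested from every bounded initial condition. Its stationary queues have the tail $\exp[-(\log m)^{d+o(1)}]$, although all inputs are Poissonian. A torus of side $L$, started empty, collapses after a time $\exp(L^{d+o(1)})$. No factorization of the stationary state is assumed.
\end{abstract}

\section{Introduction}

Statistical physics describes the onset of congestion in a communication network as a phase transition, between a phase in which queues are stationary and one in which they grow without bound \cite{ADG}. Routing rules that react to the local traffic make the nodes act cooperatively, and in simulations they can make the transition abrupt \cite{EGM}. As with every first-order transition, one then wants to know which of the two competing phases the system really selects.

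De Martino, Dall'Asta, Bianconi and Marsili \cite{DDBM1,DDBM2} isolated the mechanism in a model of random walkers that wait in queues and may be refused by crowded nodes. On homogeneous networks, their mean-field analysis gives a free-flow solution for $p\le\mu$ and a congested one for $p\ge(1-\eta)\mu$. An initially empty network should thus congest at $p=\mu$, whatever the strength $\eta$ of the control, and this value is still reported for square grids \cite{AS}. However, the simulation of a $100\times100$ lattice in Appendix D of \cite{DDBM2} collapses at $p=0.75\mu$. This was attributed to a finite-size effect, with a waiting time exponential in the size. Mean-field theory cannot settle the matter, and the model has no known free energy with which to compare the phases.

Rigorous work has dealt with related situations. Bistability is classical in mean-field loss networks \cite{GHK}. Baccelli, Rybko, Shlosman and Vladimirov \cite{BRSV} found networks whose large finite versions are transient while the mean-field limit has stationary states. On $\Z^d$, stability of interacting queues has been proved by passing to the limit from stable tori \cite{SBF,SS}, and the interference networks of \cite{SBF} have exponential tails \cite{BS}. That route is closed here, because for $p>(1-\eta)\mu$ every torus is transient.

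In this work we determine the transition point on $\Z^d$, $d\ge2$, in the limit $n^*\to\infty$ used in \cite{DDBM2}, followed by the limit $\mu\to0$ of long routes (a particle makes $1/\mu$ hops on average). It lies strictly inside the mean-field hysteresis window. Below it, the predicted exponential lifetime is correct up to a factor $L^{o(1)}$ in the exponent. Above it, the collapse is not a finite-size effect. Between $(1-\eta)\mu$ and the transition, the free-flow phase has heavy-tailed queues. Heavy tails from light-tailed inputs were previously obtained in a multiclass network with a specially designed policy \cite{GM}; here they come from geometry.

Several tools are borrowed. Thresholds determined by the direction of a reaction--diffusion front appear in the work of Durrett and Neuhauser on rapidly stirred systems \cite{DN}. Passing from half-spaces to finite droplets is familiar from monotone cellular automata \cite{Toom,BSU}. We also use induced chains \cite{FMM}, Loynes' construction \cite{Loynes}, and a multiscale treatment of errors in the spirit of \cite{Gacs}. The specific difficulty is that a jam has unbounded memory. Its interior keeps filling while its boundary drains, so its lifetime is exponential in its diameter, and a comparison with oriented percolation is not available.

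Section \ref{sec-model} defines the model and states the results. Section \ref{sec-theory} derives the equal-area rule and treats the two phases. Section \ref{sec-app} applies the analysis to long queues and to finite networks, and Section \ref{sec-concl} concludes. The two constructions needed for the free-flow phase are given in the appendices.

\section{The model}\label{sec-model}

\subsection{Definition of the model}

Fix $\eta,\mu\in(0,1)$ and an integer $n^*\ge1$; our $\eta$ is the $\bar\eta$ of \cite{DDBM2}. Node $x\in\Z^d$ holds $n_x$ particles. Put
\[
a=1-\eta,\qquad b(n)=\mathbf 1\{n>0\},\qquad h(n)=1-\eta\,\mathbf 1\{n\ge n^*\}.
\]
Each node has a Poisson clock of rate $p$, which creates a particle there. Each ordered pair $(x,y)$ of neighbors has a clock of rate $1/(2d)$. Every ring of the latter carries a uniform mark $\omega\in(0,1]$ and is declared absorbing with probability $\mu$, all independently. If $\omega\le b(n_x)h(n_y)$, a particle leaves $x$; it disappears if the ring is absorbing and joins $y$ otherwise. A ring \emph{touches} the one or two nodes of its clock. For $p\le 1$, each node is touched at rate at most $3$. As the rates are bounded and local, this defines the process on $\Z^d$ in the usual way.

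The dynamics is monotone, as for misanthrope processes \cite{CT}. Indeed, let $n\le n'$ use the same clocks. If a particle leaves $x$ towards $y$ in $n$ only, then $n_y<n'_y$. If it does so in $n'$ only, then $n_x<n'_x$. Hence the order is preserved, also when extra particles are added to $n'$. We allow $n_x=\infty$ and call such a node \emph{frozen}. The net number of particles that a frozen node receives is an increasing function of the other queues.

For $A\subset\Z^d$, start the process at time $t_0$ with $A$ frozen and all other nodes empty. As $t_0\to-\infty$ it increases to a stationary process $X^A(t)$ with values in $(\N\cup\{\infty\})^{\Z^d}$. Exchanging increasing limits shows that $X^{A_k}\uparrow X^A$ when $A_k\uparrow A$. The event $\{X^A_x(t)=\infty\}$ does not depend on $t$, so it has probability $0$ or $1$ by ergodicity of the clocks (compare \cite{SBF}).

By translation invariance, $X=X^\emptyset$ is therefore either finite at every node (\emph{free flow}) or infinite at every node (\emph{congestion}). Let $p_c$ be the supremum of the rates $p$ that give free flow. For the initially empty lattice, the order parameter $\rho=\lim_{t\to\infty}\E\, n_0(t)/(pt)$ is the mean drift of a queue under $X$, divided by $p$. Thus
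\begin{equation}\label{rho}
\rho=0\quad(p<p_c),\qquad \rho=1-(1-\eta)\mu/p\quad(p>p_c).
\end{equation}

\subsection{Phenomenology on the lattice}

From now on we write
\[
p=(1-s)\mu,\quad 0<s<1,\qquad s_*=(\sqrt2-1)\eta .
\]
The mean-field hysteresis window is $0<s<\eta$.

\begin{thm}\label{th1}
For every $d\ge2$ and $\eta\in(0,1)$,
\[
\lim_{\mu\to0}\ \limsup_{n^*\to\infty}\ \Bigl|\frac{p_c}{\mu}-\bigl(1-(\sqrt2-1)\eta\bigr)\Bigr|=0 .
\]
\end{thm}

By (\ref{rho}), in this limit $\rho$ jumps at $p_c$ by $(2-\sqrt2)\eta/[1-(\sqrt2-1)\eta]$. The second result describes the part of the window that lies below the transition.

\begin{thm}\label{th2}
Fix $d\ge2$, $\eta\in(0,1)$ and $s\in(s_*,\eta)$. For every sufficiently small $\mu$, and every $n^*$ sufficiently large given $\mu$, the following hold.
\begin{itemize}
\item[i.] $\PP(X_0\ge m)=\exp[-(\log m)^{d+o(1)}]$ as $m\to\infty$.
\item[ii.] From every initial configuration with $\sup_x n_x<\infty$,
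\begin{equation}\label{tail}
\limsup_{t\to\infty}\PP(n_0(t)\ge m)\le\exp[-(\log m)^{d-o(1)}],
\end{equation}
where the $o(1)$ does not depend on the initial configuration.
\item[iii.] On the torus of side $L$, started empty, let $\Theta_L$ be the supremum of the times at which some queue is shorter than $n^*$. Then $\log\log\Theta_L/\log L\to d$ in probability as $L\to\infty$.
\end{itemize}
\end{thm}

Part \emph{ii} includes initial states in which every queue is far above $n^*$ and has positive drift. In this regime the congested branch of the hysteresis loop is therefore only a transient on the infinite lattice.

\section{Analytical approach to the stationary state}\label{sec-theory}

\subsection{Exact balance equations}

Let $\av$ denote the average over the neighbors $y$ of $x$, and let $\Delta f_x=\av(f_y-f_x)$. The queue at $x$ goes up and down at rates
\[
r_x^+=p+(1-\mu)\av b(n_y)h(n_x),\qquad r_x^-=\av b(n_x)h(n_y).
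\]
In the stationary state $X^A$ define
\[
q_x=\E[1-b(n_x)],\qquad \chi_x=\E[1-h(n_x)],\qquad u_x=\chi_x-q_x,
\]
\[
w_{xy}=\E[(1-b(n_x))(1-h(n_y))],\qquad \delta_x=\E[r_x^+-r_x^-].
\]
The variable $u_x\in[-1,\eta]$ increases with the queue and plays the role of a pressure. We write $\delta_x^-=\max(-\delta_x,0)$.

\begin{lem}\label{lem-bal}
We have $\delta_x=0$ at finite nodes, and at all nodes
\begin{align}
\delta_x&=\Delta u_x+\av(w_{yx}-w_{xy})+\mu\,(\chi_x+\av q_y-s-\av w_{yx}),\label{E1}\\
a\av w_{yx}&\le\Delta\chi_x+\mu+1/n^*+\delta_x^- .\label{E2}
\end{align}
\end{lem}

\begin{proof}
Equation (\ref{E1}) follows from $\E[b(n_x)h(n_y)]=1-q_x-\chi_y+w_{xy}$. At a finite node, stationarity gives $\E[r_x^+;n_x=k]=\E[r_x^-;n_x=k+1]$ for all $k\ge0$. Summing over $k$ gives $\delta_x=0$. Summing with the weights $f(k)=\min(k/n^*,1)$ gives $\E[f(n_x)(r_x^+-r_x^-)]\ge-1/n^*$. At an infinite node this expectation equals $\delta_x$. On the other hand, checking the cases $n_x=0$, $0<n_x<n^*$ and $n_x\ge n^*$, we find
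\[
f(n_x)\,[b(n_y)h(n_x)-b(n_x)h(n_y)]\le h(n_x)-h(n_y)-a\,(1-b(n_y))(1-h(n_x)).
\]
Since $p\le\mu$, the same expectation is at most $\mu+\Delta\chi_x-a\av w_{yx}$. This proves (\ref{E2}).
\end{proof}

The correlation $w$ prevents (\ref{E1}) from closing. Inequality (\ref{E2}) will show that it is negligible for small $\mu$, and so replaces the factorized approximation.

\subsection{Planar fronts and the equal-area rule}

If $w$ is dropped and no node is both sometimes empty and sometimes rejecting, a stationary planar front solves $U''=s-|U|$ on the length scale $\mu^{-1/2}$. Free flow is $U=-s$ and congestion is $U=\eta$. The potential is
\[
V(u)=\int_{-s}^u(s-|v|)\,dv=
\begin{cases}(u+s)^2/2,&u\le0,\\ s^2-(u-s)^2/2,&u\ge0.\end{cases}
\]
The two areas balance, $V(\eta)=0$, exactly when $s=s_*$. If $s>s_*$ then $V>0$ on $(-s,\eta]$, and if $s<s_*$ then $V(\eta)<0$. The next lemma makes this picture exact.

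\begin{lem}\label{lem-front}
Fix $d\ge1$, $\eta$ and $s\ne s_*$. The following holds for all small $\mu$, uniformly in $n^*\in[1/\mu,\infty]$ and in the unit vector $\nu$. Let the numbers $q_x,w_{xy}\in[0,1]$, $\chi_x\in[0,\eta]$ and $\delta_x$ satisfy (\ref{E1}) and (\ref{E2}), and let $u_x$ be a nondecreasing function of $x\cdot\nu$.
\begin{itemize}
\item[(A)] Let $s>s_*$. If $\delta_x\ge0$ and $q_x\chi_x=0$ for all $x$, and $u_x\le0$ for $x\cdot\nu<-2$, then $u_0<0$.
\item[(B)] Let $s<s_*$. It is impossible to have $\delta_x\le\mu$ for all $x$, $\delta_x=0$ for $x\cdot\nu<-2$, and $u_x=\eta$ for $x\cdot\nu>2$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose there are counterexamples along a sequence $\mu\to0$. Put
\[
\zeta=\sqrt{2d\mu},\quad \psi_x=e^{-\sqrt{1+\zeta^2|x|^2}},\quad \langle f\rangle=\zeta^d\sum_x\psi_xf_x,\quad \bar w=\langle\av w_{yx}\rangle .
\]
We have $|\psi_x-\psi_y|\le C\zeta\psi_x$ for neighbors, and $|\Delta\psi_x|\le C\mu\psi_x$. Summation by parts in (\ref{E1}) and (\ref{E2}) gives
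\[
|\langle\delta\rangle|\le C\mu+C\zeta\bar w,\qquad a\bar w\le C\mu+\langle\delta^-\rangle .
\]
In case (A), $\delta^-=0$. In case (B), $\langle\delta^-\rangle\le C\mu+|\langle\delta\rangle|$. In both cases $\bar w=O(\mu)$.

Now take $\varphi\in C_c^\infty(\mathbb R^d)$, multiply (\ref{E1}) by $\mu^{-1}\zeta^d\varphi(\zeta x)$ and sum by parts. The terms containing $w$ are $O(\zeta\bar w/\mu+\bar w)$, so
\[
\zeta^d\sum_x\bigl[u_x\nabla^2\varphi(\zeta x)+(\chi_x+q_x-s-\delta_x/\mu)\,\varphi(\zeta x)\bigr]\longrightarrow0 .
\]
Write $u_x=U_\mu(\zeta x\cdot\nu)$ with $U_\mu:\mathbb R\to[-1,\eta]$ nondecreasing. Along a subsequence $\nu$ converges and, by Helly's theorem, $U_\mu$ converges to a nondecreasing $U$ at its continuity points. We have $\chi_x+q_x\ge|u_x|$, with equality in case (A). Hence, in the sense of distributions,
\begin{align*}
\text{(A)}\quad&U''\ge s-|U|\ \text{ on }\mathbb R,\qquad U\le0\ \text{ on }(-\infty,0);\\
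\text{(B)}\quad&U''\le s-|U|\ \text{ on }(-\infty,0),\qquad U''\le2\ \text{ on }\mathbb R,\qquad U=\eta\ \text{ on }(0,\infty).
\end{align*}
In either case $U$ is bounded and $U''$ is bounded on one side. So $U$ is Lipschitz and $U'\ge0$ has locally bounded variation. It follows that the energy $E=U'^2/2-V(U)$ is nondecreasing on $\mathbb R$ in case (A), and nonincreasing on $(-\infty,0)$ in case (B). Let $U_\pm=U(\pm\infty)$. As $U'$ is integrable, $E$ tends to $-V(U_\pm)$ at the infinite ends of these intervals.

In case (A), averaging the differential inequality over long intervals gives $|U_\pm|\ge s$, so $U_-\le-s$. Suppose $U_+>-s$. Then $U=-s$ at some point of $[-\infty,\infty)$, and $E\ge0$ there. This forces $V(U_+)\le0$, which is false. Thus $U\le-s$ everywhere, and $u_0\to U(0)<0$, a contradiction.

In case (B), averaging gives $|U_-|\le s$, so $E(-\infty)=-V(U_-)\le0$. But $U(0)=\eta$ by continuity, so $E(0-)\ge-V(\eta)>0$. This is again a contradiction.
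\end{proof}

Information on all half-spaces $\HH_\nu=\{z\in\Z^d:z\cdot\nu>2\}$ can be transferred to a finite droplet.

\begin{lem}\label{lem-ball}
Assign a finite set $A_\nu\subset\HH_\nu$ to each unit vector $\nu$. There are a finite set $\mathcal V$ of directions and a lattice ball $B=\{|x|\le r\}$ such that every $x$ with $|x|\le r+1$ satisfies $x+A_\nu\subset B$ for some $\nu\in\mathcal V$.
\end{lem}

\begin{proof}
We have $A_\nu\subset\HH_{\nu'}$ for $\nu'$ near $\nu$. By compactness there is a finite $\mathcal V$ such that each $\HH_{\nu'}$ contains some $A_\nu$ with $\nu\in\mathcal V$. Let $c$ bound the norms of the points of these sets. Taking $\nu'=-x/|x|$ (any $\nu'$ if $x=0$) gives $|x+z|^2\le|x|^2-4|x|+c^2$ for $z\in A_\nu$. For large $r$ this is at most $r^2$ whenever $|x|\le r+1$.
\end{proof}

\subsection{The congested phase}

\begin{prop}\label{prop-jam}
Let $d\ge1$ and $s<s_*$. If $\mu$ is small and $n^*\ge1/\mu$, the lattice is congested.
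\end{prop}

\begin{proof}
We first show that a frozen half-space congests every node. If $x\cdot\nu\le y\cdot\nu$, then $\HH_\nu-x\subset\HH_\nu-y$, so $X_x^{\HH_\nu}$ is stochastically smaller than $X_y^{\HH_\nu}$. Suppose some node is finite. After a lattice translation, all nodes with $x\cdot\nu<-2$ are then finite and all those with $x\cdot\nu>2$ are infinite. At an infinite node $\delta_x\le p+(1-\mu)a-a\le\mu$. This contradicts Lemma \ref{lem-front}(B).

Consequently, as finite sets $A$ increase to $\HH_\nu$, the drift $\delta_0$ under $X^{A\cup\{0\}}$ tends to $p-a\mu=\mu(\eta-s)>0$. Choose a finite $A_\nu\subset\HH_\nu$ for which it is positive, and take $B$ from Lemma \ref{lem-ball}. By monotonicity, $\delta_x>0$ under $X^B$ for every $x\in B$.

Start with $B$ frozen and its complement empty, and let $Z_x(t)$ be the net number of particles received by $x\in B$ up to time $t$. Since $\E Z_x(t)/t\to\delta_x$, there is $T$ with $\E Z_x(T)>0$ for all $x\in B$. Emptying the complement at times $T,2T,\dots$ can only decrease $Z_x$, and it makes the increments over these periods independent and identically distributed. Hence $Z_x(t)\to\infty$ almost surely.

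For large $m$ we thus have, with positive probability, $m+Z_x(t)\ge n^*$ for all $t\ge0$ and $x\in B$. On this event the unfrozen process started from $m$ on $B$ and $0$ elsewhere satisfies $n_x(t)=m+Z_x(t)\to\infty$ on $B$. The configuration $X(0)$ dominates this initial state with positive probability and is independent of the later rings. So $X_0(t)\to\infty$ with positive probability, which is impossible for a finite stationary process.
\end{proof}

\subsection{The free-flow phase}

For $s>s_*$, a large free droplet survives for a long time even among infinite queues, and it drains its surroundings. We express this in a form that is preserved by coarse-graining.

Tile the lattice by equal cubes, called \emph{cells} and indexed by $z\in\Z^d$, and cut the times $t\ge0$ into equal \emph{slots}. The \emph{range} of a cell is the union of the cells whose index is within $\ell^\infty$-distance $R$ of its own. A \emph{recovery scheme} with constants $(R,g,\varepsilon)$ attaches three objects to each cell, in a translation covariant way:
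\begin{itemize}
\item a property of the queues in its range, called being \emph{good};
\item a function $\Psi(z)\in\N\cup\{\infty\}$ of the same queues, the \emph{workload};
\item for each slot, an integer $\kappa\ge0$, the \emph{noise}, determined by the rings of that slot which touch the range.
\end{itemize}
We require the following, whatever the configuration at the beginning of a slot.
\begin{itemize}
\item[(R1)] Over the slot, $\Psi(z)$ increases by at most $g(1+\kappa)$.
\item[(R2)] If $z$ is good at the beginning and $\kappa=0$, then at the end $z$ is good and its workload is at most $(\Psi(z)-1)^+$.
\item[(R3)] If $\Psi(z)=0$, then $z$ and its $2d$ neighbors are good. The empty configuration has $\Psi=0$.
\item[(R4)] $\PP(\kappa\ge i)\le\varepsilon^i$ for all $i\ge1$.
\end{itemize}

\begin{prop}\label{prop-scheme}
Let $s>s_*$ and let $\mu$ be small. There are integers $R,g\ge2$ and a node $x_0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $n^*$, there is a recovery scheme with constants $(R,g,\varepsilon)$, single nodes as cells, and slots of length $T_0=n^*/20$. Good nodes have fewer than $n^*$ particles, and
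\begin{equation}\label{psibound}
(n_{x_0}-2n^*)/T_0\le\Psi(0)\le g\Bigl(1+\max_{|y|_\infty\le R}n_y/T_0\Bigr).
\end{equation}
\end{prop}

\begin{prop}\label{prop-rg}
Let $d\ge2$, and take a scheme as in Proposition \ref{prop-scheme} with $\varepsilon$ small enough in terms of $d,R,g$. Then (\ref{tail}) holds for every bounded initial configuration. Moreover, there are schemes with constants $(R,g_k,\varepsilon_k)$, cells of side $L_k\to\infty$ and slots of length $T_k\ge1$, such that
\[
L_{k+1}=L_k^{1+o(1)},\qquad \varepsilon_k\le\exp\bigl(-L_k^{d-o(1)}\bigr),
\]
and every good cell contains a queue shorter than $n^*$.
\end{prop}

These propositions are proved in Appendices \ref{appA} and \ref{appB}. Since $R$ and $g$ do not depend on $\varepsilon$, together they give Theorem \ref{th2}.\emph{ii}. Applied to the empty initial state, they show that $X$ is finite for $s>s_*$, $\mu$ small and $n^*$ large, and they give the upper bound in Theorem \ref{th2}.\emph{i}. With Proposition \ref{prop-jam} and monotonicity in $p$, this proves Theorem \ref{th1}.

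\section{Applications to long queues and finite networks}\label{sec-app}

Here we complete the proof of Theorem \ref{th2}. While a queue and all its neighbors are at least $n^*$, that queue performs a random walk with upward rate $p+(1-\mu)a$ and downward rate $a$. Its drift is $\vartheta=\mu(\eta-s)>0$.

\subsection{Statistics of long queues}

Let $\ell$ be large and put
\[
P_j=\{|x|_\infty\le\ell-j\},\qquad y_j=(1+\vartheta/4)^j(\log\ell)^2,\qquad 0\le j\le\ell .
\]
With probability at least $\exp(-\ell^{d+o(1)})$, in one unit of time every node of $P_0$ has at least $n^*+y_0$ creations and no outgoing ring.

Suppose that all queues in $P_j$ are at least $n^*+y_j$, and wait a time $y_j/2$. Except with probability $C\ell^de^{-cy_j}$, no node of $P_j$ has more than $y_j$ outgoing rings, and the random walks at the nodes of $P_{j+1}$ all gain at least $\vartheta y_j/4$. All queues in $P_{j+1}$ are then at least $n^*+y_{j+1}$. The sum of the exceptional probabilities tends to zero, and the total duration is deterministic. By stationarity,
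\[
\PP\bigl(X_0\ge(1+\vartheta/4)^\ell\bigr)\ge\exp(-\ell^{d+o(1)}).
\]
This is the lower bound in Theorem \ref{th2}.\emph{i}. A queue of length $m$ can thus be left behind by a jam of diameter $O(\log m)$.

\subsection{Lifetime of the free phase on a torus}

Put $y_0=(\log L)^2$. Whatever the state of the torus, one unit of time later all queues are at least $n^*+y_0$ with probability at least $\exp(-L^{d+o(1)})$. With probability tending to one, this therefore happens before a time $\exp(L^{d+o(1)})$. Afterwards, the probability that one of the $L^d$ random walks ever loses more than $y_0$ is at most $L^de^{-cy_0}\to0$. This gives the upper bound on $\Theta_L$.

For the lower bound, take the largest $k$ with $(2R+1)L_k\le L-2$, so that $L_k=L^{1-o(1)}$. Embed the range of one cell of side $L_k$ in the torus. On this set, the torus process is dominated by the process on $\Z^d$ that starts empty in the range and frozen outside. In the latter the cell is initially good, by (R3) and locality. By (R2) and (R4), it is still good after $\lfloor\varepsilon_k^{-1/2}\rfloor$ slots with probability at least $1-\varepsilon_k^{1/2}$. It then contains a queue shorter than $n^*$. Hence $\Theta_L\ge\exp(L^{d-o(1)})$ with probability tending to one, and Theorem \ref{th2} is proved.

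\section{Conclusions}\label{sec-concl}

On lattices of dimension at least two, with $n^*\to\infty$ and then $\mu\to0$, the mean-field hysteresis window is resolved by an equal-area rule for the pressure $u=\chi-q$. Traffic control is then harmful: it removes a fraction $(\sqrt2-1)\eta$ of the capacity $\mu$ of the uncontrolled lattice. The lower edge of the window keeps a meaning. Beyond it, finite tori eventually collapse and the infinite lattice has heavy-tailed queues.

For $\mu=0.2$ and $\eta=0.9$ the limiting formula gives $p_c\approx0.125$. This is consistent with the collapse seen in \cite{DDBM2} at $p=0.15$, $n^*=10$, although our proofs give no explicit range of validity and so do not cover these parameters. In $d=1$ we have proved only the upper bound on $p_c$. We have not determined $p_c$ at fixed $\mu$ and $n^*$, nor shown that all bounded initial states converge to the same stationary law.

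\appendix

\section{Construction of the recovery scheme}\label{appA}

We prove Proposition \ref{prop-scheme}. Fix $s'\in(s_*,s)$, let $p'=(1-s')\mu>p$ and $v=(p'-p)/2$, and take $\mu$ so small that Lemma \ref{lem-front} applies to $s'$. Give each node a second creation clock, of rate $p'-p$. The auxiliary chains below use both creation clocks, while the true process uses only the first. Nodes are still touched at rate at most $3$.

\subsection{The system with infinite threshold}

When $n^*=\infty$, a queue takes values in the compact ordered set
\[
\underbrace{0<1<2<\cdots}_{\tF}\ <\ \tI\ <\ \underbrace{\cdots<\overline{-1}<\bar0<\bar1<\cdots}_{\tK}\ <\ \tC .
\]
The four \emph{types} are free, intermediate, fickle and congested; a fickle coordinate stands for $n_x-n^*$. The function $b$ vanishes only at $0$, and $h$ equals $a$ from $\bar0$ upwards and $1$ below. Adding or removing a particle leaves $\tI$ and $\tC$ unchanged. The updates are continuous and monotone, and they preserve types.

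Let $\tau$ assign a type to each node, with $\tau=\tC$ outside a finite set. The free and fickle coordinates form an irreducible Markov chain, the \emph{$\tau$-chain}. We call $\tau$ a \emph{pattern} if this chain is positive recurrent, and denote its stationary law by $\pi_\tau$ and its mean drifts by $\delta_x(\tau)$. For patterns $\sigma\le\tau$, coupling gives $\pi_\sigma\le\pi_\tau$ stochastically. In particular
\begin{equation}\label{mono}
\sigma\le\tau,\quad\sigma_x=\tau_x\in\{\tI,\tC\}\quad\Longrightarrow\quad\delta_x(\sigma)\le\delta_x(\tau).
\end{equation}
Under $\pi_\tau$ we have $q_x\chi_x=0$, and (\ref{E1}), (\ref{E2}) hold with $s'$ and $n^*=\infty$. Indeed, (\ref{E2}) is trivial at nodes of type $\tF$ or $\tI$, where $\chi_x=w_{yx}=0$. At the other nodes its proof applies with $f=1$.

\begin{lem}\label{lem-lower}
Let $\tau$ be a pattern and $x$ a node of type $\tI$ or $\tC$ with $\delta_x(\tau)<0$. Define $\tau^-$ by changing the type of $x$ to $\tF$ or $\tK$, respectively. There is a pattern $\tau'$, obtained from $\tau^-$ by changing a possibly empty set of fickle nodes to $\tI$, such that:
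\begin{itemize}
\item[(a)] each changed node $y$ has $\delta_y(\tau')\le0$, and its coordinate in the $\tau^-$-chain tends to $-\infty$ in probability from every initial state;
\item[(b)] every pattern $\sigma\le\tau$ with $\delta_x(\sigma)\ge0$ satisfies $\sigma\le\tau'$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Xi$ be the $\tau^-$-chain modified by adding a particle at $x$ whenever that coordinate would fall below $1$, respectively $\bar0$. The other coordinates of $\Xi$ form the $\tau$-chain. The coordinate $\Xi_x$ is a reflected process whose input has mean drift $\delta_x(\tau)<0$. Loynes' construction gives $\Xi$ a stationary law, so this irreducible chain is positive recurrent.

Take $\Xi$ stationary on the whole time axis; together with the clocks it is ergodic. The $\tau^-$-chain started from $\Xi(t_0)$ at time $t_0$ stays below $\Xi$. It therefore decreases, as $t_0\to-\infty$, to a stationary process. In the limit some fickle coordinates may become $\tI$. The types are constant in time, hence deterministic, and they define a pattern $\tau'$. Thus the $\tau^-$-chain $Y$ started from $\Xi(0)$ converges in law to $\pi_{\tau'}$.

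For a changed node $y$,
\[
\delta_y(\tau')=\lim_{t\to\infty} t^{-1}\E[Y_y(t)-Y_y(0)]\le\lim_{t\to\infty} t^{-1}\E[\Xi_y(t)-\Xi_y(0)]=0 .
\]
Also $Y_y(t)\to-\infty$ in probability. This extends to every initial state, since $\Xi(0)$ dominates it with positive probability. This proves (a).

In (b), (\ref{mono}) excludes $\sigma_x=\tau_x$, so $\sigma\le\tau^-$. Starting the $\sigma$-chain below $Y$ and letting $t\to\infty$ gives $\pi_\sigma\le\pi_{\tau'}$, hence $\sigma\le\tau'$.
\end{proof}

For finite sets $A\subset\Omega$, begin with the pattern equal to $\tI$ on $A$ and $\tC$ elsewhere, and apply Lemma \ref{lem-lower} at nodes of $\Omega$ for as long as possible. Types decrease, so the procedure stops. Free and fickle nodes have zero drift, so the final pattern $\tau(A,\Omega)$ has $\delta\ge0$ on $\Omega$. By (b),
\begin{equation}\label{greatest}
\tau(A,\Omega)\text{ is the greatest pattern }\sigma\text{ with }\sigma\le\tI\text{ on }A\text{ and }\delta(\sigma)\ge0\text{ on }\Omega .
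\end{equation}
In particular it is translation covariant and nonincreasing in $A$ and $\Omega$.

\begin{lem}\label{lem-path}
There are a finite set $\Omega'$ and patterns $\tau^0\ge\dots\ge\tau^N$, $N\ge1$, equal to $\tC$ outside $\Omega'$, with the following properties. Each $\tau^{j+1}$ arises from $\tau^j$ by Lemma \ref{lem-lower} at a node $x_j\in\Omega'$. In each $\tau^j$, all intermediate nodes have $\delta\le0$. Finally, $\tau^0_0=\tF$, and $\tau^N\le\tau^0(\cdot-e)$ for all $e\in\Z^d$ with $|e|\le1$.
\end{lem}

\begin{proof}
Let $A\uparrow\HH_\nu$ and $\Omega\uparrow\Z^d$. The laws $\pi_{\tau(A,\Omega)}$ decrease to a limit that does not depend on the exhausting sequence. The limit satisfies (\ref{E1}), (\ref{E2}), $q_x\chi_x=0$ and $\delta_x\ge0$ everywhere, and $u\le0$ on $\HH_\nu$. By covariance and monotonicity in $A$, its $u_x$ is a nonincreasing function of $x\cdot\nu$. Lemma \ref{lem-front}(A), with direction $-\nu$, gives $u_0<0$. Hence there are finite $A_\nu\subset\HH_\nu$ and $\Omega_\nu$ such that the origin is free in $\tau(A_\nu,\Omega_\nu)$.

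Take $B$, $r$ and $\mathcal V$ from Lemma \ref{lem-ball}. Let $\Omega$ be a finite set containing $B$ and all the sets $x+\Omega_\nu$ with $|x|\le r+1$ and $\nu\in\mathcal V$. Then $\tau^0=\tau(B,\Omega)$ is free on $\{|x|\le r+1\}$. Continue the lowering procedure in $\Omega'=\bigcup_{|e|\le1}(\Omega+e)$ until it stops at $\tau^N$. This pattern is free on $B+e$ and has $\delta\ge0$ on $\Omega+e$. So $\tau^N\le\tau^0(\cdot-e)$ by (\ref{greatest}), which also forces $N\ge1$.

The intermediate nodes of each $\tau^j$ lie outside $B$, so they were produced as in Lemma \ref{lem-lower}(a). Their drift was then nonpositive, and it remains so by (\ref{mono}).
\end{proof}

\subsection{Return to a finite threshold}

Given integers $H,H'\ge1$ and a large $n^*$, let $\mathcal G_j$ be the set of configurations bounded by $H$, $n^*-H'$ and $n^*+H$ at the free, intermediate and fickle nodes of $\tau^j$, respectively. These sets decrease with $j$, and $\mathcal G_N$ is contained in the translates of $\mathcal G_0$ by all $|e|\le1$. Put $\beta_j=0$ if $x_j$ has type $\tI$ in $\tau^j$, and $\beta_j=n^*$ if it has type $\tC$. The excess
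\[
W_j(n)=(n_{x_j}-\beta_j-H)^+
\]
vanishes on $\mathcal G_{j+1}$.

\begin{lem}\label{lem-slot}
Given $\varepsilon>0$, one can choose $H,H'$ so that for all large $n^*$ there is an event of probability at least $1-\varepsilon$, determined by the rings in $[0,T_0]$ that touch $\Omega'$, on which the following hold. No node of $\Omega'$ is touched more than $n^*/4$ times. For every $j<N$ and every $n(0)\in\mathcal G_j$, the true process satisfies
\[
n(T_0)\in\mathcal G_j,\qquad W_j(n(T_0))\le\bigl(W_j(n(0))-vT_0\bigr)^+,
\]
and $n(T_0)\in\mathcal G_{j+1}$ if $W_j(n(0))=0$.
\end{lem}

\begin{proof}
Write $\tau=\tau^j$ and $x=x_j$. Start the chain $\Xi$ of Lemma \ref{lem-lower} and the $\tau^-$-chain $Y$ with all free and fickle coordinates equal to $H$. Then $Y\le\Xi$. For $y=x$ and for the intermediate nodes $y$ of $\tau$, let $Z_y(t)$ be the net number of particles received by $y$ in $\Xi$, omitting those from the second creation clock and from the reflection. By the ergodic theorem,
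\[
Z_y(t)/t\to\delta_y(\tau)-(p'-p)\le-2v\quad\text{almost surely.}
\]

Choose $H$ so that the stationary law of $\Xi$ has all its coordinates at most $H$ with probability close to one. Then choose $H'$ so that $\sup_tZ_y(t)<H'$ for all these $y$ with probability close to one. Both choices can be made for all $j$ at once. For large $n^*$, the following also hold with probability close to one: the bound on the number of rings; $\Xi(T_0)\le H$ in all its coordinates; $Z_y(T_0)\le-vT_0$; and, by Lemma \ref{lem-lower}(a), $Y_y(T_0)\le-H'$ at the nodes that become intermediate in $\tau^{j+1}$. Our event is the intersection of all these.

Define queue lengths $\bar n(t)$ by
\[
\bar n_x(t)=\max\{n_x(0)+Z_x(t),\ \beta_j+\Xi_x(t)\}
\]
and, for $y\ne x$, by $\bar n_y=\Xi_y$, $\ n^*-H'+Z_y$, $\ n^*+\Xi_y$ or $\infty$, according to whether $y$ has type $\tF$, $\tI$, $\tK$ or $\tC$. On our event, throughout $[0,T_0]$, free nodes stay below $n^*$, fickle nodes stay positive, intermediate nodes stay strictly between $0$ and $n^*$, and congested nodes stay at least $n^*$. This includes $x$, with its type in $\tau$. So $b$ and $h$ take the same values in $\bar n$ as in $\Xi$. Therefore $\bar n$ follows the true dynamics with extra particles added, and $n\le\bar n$. Evaluating at $T_0$ gives the first two conclusions.

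If $W_j(n(0))=0$, repeat the comparison with $Y$ in place of $\Xi$ and $\bar n_x=\beta_j+Y_x$. Since $Y\le\Xi$, the net inflows of the intermediate nodes are now at most $Z_y$. This gives $n(T_0)\in\mathcal G_{j+1}$.
\end{proof}

We now define the scheme at the origin, and elsewhere by translation. Choose $R\ge2$ so that the range contains $\Omega'$. The origin is good if $n\in\mathcal G_0$; then $n_0\le H<n^*$. Let $\kappa=0$ on the event of Lemma \ref{lem-slot}. Otherwise let $\kappa=1+\lfloor\mathcal A/n^*\rfloor$, where $\mathcal A$ is the largest number of rings touching a node of $\Omega'$ in the slot. For $i\ge2$, a Poisson bound gives $\PP(\kappa\ge i)\le|\Omega'|e^{-(i-1)n^*/2}$. So (R4) holds for large $n^*$.

Let $\Phi_j=0$ on $\mathcal G_{j+1}$ and $\Phi_j=1+\lceil W_j/(vT_0)\rceil$ elsewhere. Over any slot, $\Phi_j$ increases by at most $\gamma(1+\kappa)$, where $\gamma=2+\lceil20/v\rceil$. If $n\in\mathcal G_j$ and $\kappa=0$, it ends at most at $(\Phi_j-1)^+$, by Lemma \ref{lem-slot}. Set
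\[
\Psi(0)=\sum_{j<N}(\gamma+1)^{N-1-j}\Phi_j,\qquad g=(\gamma+1)^N .
\]
Then (R1) and (\ref{psibound}) are immediate, and (R3) holds because $\Psi(0)=0$ means $n\in\mathcal G_N$.

For (R2), let $j$ be the first index with $\Phi_j>0$; if there is none, all terms stay zero. Then $n\in\mathcal G_j$, so the earlier terms stay zero and the $j$th falls by at least $(\gamma+1)^{N-1-j}$. The later terms together rise by at most $(\gamma+1)^{N-1-j}-1$. Since $R$, $g$ and $x_0$ do not depend on $\varepsilon$ or $n^*$, Proposition \ref{prop-scheme} follows.

\section{Renormalization with unbounded workloads}\label{appB}

We prove Proposition \ref{prop-rg}.

\subsection{One step}

Take a scheme with constants $(R,g,\varepsilon)$ and an even integer $Q$ with $R\le Q\le g$. Put
\[
\Lambda=1+g(3Q)^d,\quad G=\Lambda^{3dQ+1},\quad M=Q^d/2,\quad \Gamma=2GM,\quad S=10G^2\Gamma,
\]
and $J=(3Q)^dS$, $D=(2R+2)^d$. For a cube $P$ of cells of side at most $3Q$, and a \emph{source} $z_0\in P$, define
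\[
F=\sum_{z\in P}\Lambda^{3dQ-|z-z_0|_1}\Psi(z),\qquad\text{so that}\qquad\max_P\Psi\le F\le G\max_P\Psi .
\]
Let $\kappa_P$ be the total noise in $P$ during a slot. Then:
\begin{itemize}
\item[(F1)] $F$ increases by at most $G(1+\kappa_P)$ over the slot.
\item[(F2)] If $z_0$ is good and $\kappa_P=0$, then $F$ ends at most at $(F-1)^+$.
\end{itemize}
The first claim follows from (R1). The second is clear if $F=0$. Otherwise let $j$ be the least distance from $z_0$ at which a workload in $P$ is positive. By (R3), all cells of $P$ within distance $j$ are good. Their workloads do not increase, and one at distance $j$ decreases. The net decrease of $F$ is at least $\Lambda^{3dQ-j}-g|P|\Lambda^{3dQ-j-1}\ge1$.

Group the cells into \emph{blocks} of side $Q$, and the slots into \emph{long slots} of $S$ slots. Call a block $P$ good if at least $M$ of its cells are good and $\Psi\le\Gamma$ on $P$. Let $\hat P$ be the cube of $3^d$ blocks centered at $P$, and let $\hat F$ be its function $F$, with a fixed source in $P$. Define
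\[
\Psi'(P)=\begin{cases}0&\text{if all blocks of $\hat P$ are good},\\ 1+\lfloor2\hat F/S\rfloor&\text{otherwise.}\end{cases}
\]
In the first case $\hat F\le G\Gamma<S/2$. So whenever $\hat F$ is finite,
\begin{equation}\label{compare}
2\hat F/S-1<\Psi'(P)\le1+2\hat F/S .
\end{equation}
Let $\kappa'$ be the total noise in $\hat P$ during the long slot, divided by $M$ and rounded down.

\begin{lem}\label{lem-step}
If $J\varepsilon\le1$, this is a recovery scheme with constants $R$, $g'=6G$ and $\varepsilon'=D(J\varepsilon)^{M/D}$.
\end{lem}

\begin{proof}
Locality holds since $Q\ge R\ge2$, and (R3) is immediate. By (F1), $\hat F$ increases by at most $G(S+M(1+\kappa'))$ in a long slot. With (\ref{compare}) this gives (R1).

For (R4), split the $J$ noise variables of $\hat P$ into $D$ classes according to the cell index modulo $2R+2$. Variables in one class are independent. If $\kappa'\ge i$, some class has total at least $l=\lceil iM/D\rceil$. A union bound over multisets of $l$ variables shows that this has probability at most $D(J\varepsilon)^l\le(\varepsilon')^i$.

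For (R2), suppose $\kappa'=0$, so that the total noise in $\hat P$ is less than $M$. If a block of $\hat P$ is good at the beginning of some slot, one of its good cells has no noise during the rest of the long slot and stays good. Take this cell as source. By (F1) and (F2), the increases of the function $F$ of that block then add up to at most $2GM=\Gamma$. In particular,
\begin{quote}
$(*)$ a block of $\hat P$ whose workloads all vanish at some slot boundary is good at the end of the long slot,
\end{quote}
because its workloads stay at most $\Gamma$ and fewer than $M$ of its $2M$ cells stop being good.

Now let $P$ be good initially, so that its $F$ starts at most at $G\Gamma$. Call a slot exceptional if it has noise in $\hat P$ or begins with $F>0$. By (F2) there are at most $M+G\Gamma+\Gamma\le2G\Gamma<S$ exceptional slots. Hence $F$ vanishes at some time, and $P$ ends good by $(*)$.

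In the other slots all cells of $P$ are good, so (F2) applies to $\hat F$. In the exceptional slots $\hat F$ increases in total by at most $G(2G\Gamma+M)\le3G^2\Gamma$. We may assume $\hat F$ finite, and there are two possibilities. Either $\hat F$ vanishes at some time, and $\Psi'(P)$ ends at $0$ by $(*)$. Or $\hat F$ decreases by at least $S-2G\Gamma-3G^2\Gamma\ge S/2$; then $\Psi'(P)$ was at least $2$ and decreases by at least $1$.
\end{proof}

\subsection{Iteration}

Apply Lemma \ref{lem-step} repeatedly with $Q_k=Q_0+2k$, and give the index $k$ to the quantities at level $k$. Cells have side $L_k=Q_0\cdots Q_{k-1}$, and slots have length $T_k=T_0S_0\cdots S_{k-1}$. We may enlarge $g_0$ so that $g_0\ge Q_0\ge6$; then $g_k\ge Q_k$ for all $k$. Put $\lambda_k=\log g_k$ and $\alpha_k=\log(1/\varepsilon_k)$. For a constant $C=C(d,R)\ge8D$,
\[
Q_k\lambda_k\le\lambda_{k+1}\le\log S_k\le\log J_k\le CQ_k\lambda_k .
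\]
Take $Q_0\ge2C^2$ even. If $\alpha_k\ge2CQ_k\lambda_k$, then $J_k\varepsilon_k\le\varepsilon_k^{1/2}$ and
\[
\alpha_{k+1}\ge\frac{Q_k^d\alpha_k}{4D}-\log D\ge\frac{Q_k^d\alpha_k}{C}\ge2Q_k^3\lambda_k\ge2CQ_{k+1}\lambda_{k+1}.
\]
This is where $d\ge2$ is needed. If $\varepsilon_0$ is small enough, the condition therefore holds at all levels. Since $L_k\ge k!$, both $C^k$ and $Q_k$ are $L_k^{o(1)}$. We obtain
\begin{equation}\label{scales}
L_{k+1}=L_k^{1+o(1)},\qquad\sum_{j\ge k}J_j\varepsilon_j\le\exp\bigl(-L_k^{d-o(1)}\bigr),\qquad L_k\le\log T_k\le L_k^{1+o(1)} .
\end{equation}
A good cell contains a good cell of every lower level, hence a queue shorter than $n^*$. It remains to prove (\ref{tail}).

\subsection{Recovery from a bounded initial state}

By monotonicity we may start, at time $-1$, with $m_0$ particles at every node. We first show that a given cell of level $k$ is good at time $T_k$ with probability tending to one. To this end we construct events $\mathcal E_k(z)$ that imply this and depend only on the rings in $[-1,T_k]$ touching the range of $z$. Write $\theta_k=\PP(\mathcal E_k(z))$.

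At a large initial level $k_0$, require two things. During $[-1,0]$, each node in the range has no creation, no incoming non-absorbing ring, and at least $m_0$ outgoing absorbing rings with $\omega\le a$. In the first slot, $z$ has no noise. The range is then empty at time $0$, so $z$ is good at time $T_{k_0}$. We have $\theta_{k_0}\ge\exp(-C'L_{k_0}^d)$, with $C'$ independent of $k_0$.

For a block $P$ of level-$k$ cells, let $\mathcal E_{k+1}(P)$ be the event that:
\begin{itemize}
\item[1.] $\mathcal E_k(z)$ occurs for some $z\in P$;
\item[2.] no node in the range of a cell of $P$ is touched more than $4T_k$ times in $[-1,T_k]$;
\item[3.] there is no level-$k$ noise in $P$ during $[T_k,T_{k+1}]$.
\end{itemize}
For large $k_0$, condition 2 bounds the relevant queues at time $T_k$ by $5T_k$. At that time we have $\Psi_j\le g_j^2T_k/T_j$ for the relevant cells of every level $j\le k$. For $j=0$ this follows from (\ref{psibound}). The induction step is
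\[
\Psi_{j+1}\le1+2G_jg_j^2\,T_k/T_{j+1}\le g_{j+1}^2\,T_k/T_{j+1},
\]
by (\ref{compare}) and $g_j^2\le G_j$. So $\Psi_k\le\Gamma_k$ on $P$ at time $T_k$. Take the good cell from condition 1 as source. By condition 3 and (F2), all workloads in $P$ vanish within $G_k\Gamma_k<S_k-1$ slots. Thus $P$ is good at time $T_{k+1}$.

Condition 2 fails with probability at most $e^{-cT_k}$, and condition 3 is independent of the other two. Using two cells of $P$ with independent events,
\[
\theta_{k+1}\ge\bigl(1-(1-\theta_k)^2-e^{-cT_k}\bigr)(1-J_k\varepsilon_k).
\]
By (\ref{scales}), we can choose $k_0$ so that $e^{-cT_k}\le\theta_{k_0}/10$ and $J_k\varepsilon_k\le1/20$ for all $k\ge k_0$. Then $\theta_k$ grows geometrically until it exceeds $1/2$, and it stays above $1/2$. From then on $1-\theta_{k+1}\le(1-\theta_k)/2+o(1)$. Hence $\theta_k\to1$.

Finally, fix $k$ and let $t$ be large. Let $z_j$ be the level-$j$ cell containing the origin, and let $t_j$ be the beginning of the level-$j$ slot that precedes the one containing $t$. Choose $K$ with $2T_K\le t<2T_{K+1}$. With probability tending to one as $t\to\infty$, the cell $z_K$ is good at time $T_K$ and has no noise during $[T_K,2T_{K+1}]$. It is then good at time $t_K$.

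Suppose that $z_{j+1}$ is good at time $t_{j+1}$ and contains no level-$j$ noise during the two long slots that start then. By (F2), all its level-$j$ workloads vanish after at most $G_j\Gamma_j<S_j$ slots and remain zero until the end of these two long slots. So $\Psi_j(z_j)=0$ at time $t_j$, and $z_j$ is good then. Descending from level $K$, we find that $\Psi_k(z_k)=0$ at time $t_k$, except with probability at most $2\sum_{j\ge k}J_j\varepsilon_j$ plus a term that vanishes as $t\to\infty$.

By (\ref{compare}), $\Psi_j(z_j)+1\le S_j(\Psi_{j+1}(z_{j+1})+1)$. Hence $\Psi_0(0)\le T_k/T_0$ at time $t_k$, and (\ref{psibound}) gives $n_{x_0}(t_k)\le2n^*+T_k$. Since $t-t_k\le2T_k$, the node $x_0$ is touched at most $7T_k$ times in $[t_k,t]$, except with probability $e^{-cT_k}$. Therefore
\[
\limsup_{t\to\infty}\PP\bigl(n_{x_0}(t)>2n^*+8T_k\bigr)\le\exp\bigl(-L_k^{d-o(1)}\bigr),
\]
with a bound that does not depend on $m_0$. Given $m$, take the largest $k$ with $2n^*+8T_k<m$. By (\ref{scales}), $\log m\le L_k^{1+o(1)}$. Translation invariance now gives (\ref{tail}), and Proposition \ref{prop-rg} is proved.

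\end{document}
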